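# Near-Minimax Rates for Rank-One Linear Composition Optimization with Small Noise at the Solution, and a 1/T Barrier in High Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear composition optimization is the problem of minimizing $\frac12\|b-A\theta\|^2_{M^{-1}}$ from noisy copies of $A$ and $b$. For $M\succeq\beta I$, Raj et al. (2022) obtain an $\mathcal O(1/(\beta T))$ rate that is free of the strong-convexity parameter. We ask how far this rate can be improved when the noise variance at the solution, $\sigma^2$, is small. We assume i.i.d. samples, and that the samples and the solution have norm at most one.

For rank-one samples in dimension $d$, the minimax error is $\min\{\nu\sqrt d,\sqrt\nu\}/(\beta T)$, where $\nu=\sigma^2+1/T$. This holds up to a factor $\log T$, and up to constants when $\sigma^2\ge(\log T)/T$. For $\sigma=0$ and $d\ge T$ the rate is thus about $T^{-3/2}$. Attaining it requires outputs of root-mean-square norm about $T^{1/4}$, and projected methods cannot beat $1/T$.

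For unrestricted rank, we prove a lower bound of order $T^{-1-2^{-j}}/\beta$ in dimension $T^j$. Hence, with no bound on rank or dimension, $1/(\beta T)$ is optimal even when $\sigma=0$.

## 1 INTRODUCTION

Linear gradient temporal difference (GTD) methods for off-policy evaluation (Sutton et al., 2008, 2009) address instances of the problem

$$\min_{\theta\in\mathbb R^d}\ \ell(\theta),\qquad \ell(\theta)=\tfrac12\|b-A\theta\|^2_{M^{-1}},\tag{1}$$

in which $A$ and $b$ are seen only through unbiased samples $(A_t,b_t)$, $t=1,\dots,T$. Let $\theta^*=A^{-1}b$. Let $\beta$ and $\mu$ be lower bounds on the eigenvalues of $M$ and $A^\top M^{-1}A$, respectively.

Raj et al. (2022) prove $\mathcal O(1/(\beta T))$ rates for (1). Their analysis separates two sources of error (their Lemma 3.3). One is the noise at the solution, $\mathbb E\|b_t-A_t\theta^*\|^2\le\sigma^2$. The other is the noise in $A_t$, which grows with the distance to $\theta^*$. Their projected methods pay for the second source through the diameter of the constraint set. Their restarted method shrinks it, but needs a first epoch of length about $1/(\mu\beta)^2$. This suggests two questions.

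1. **Small noise at the solution.** For a fixed problem, the plug-in solution has squared residual of order $\sigma^2/T$ as $T\to\infty$. For least squares, the order $\sigma^2/T+1/T^2$ holds at every $T$, whatever the conditioning (see the remark in Section 4). What is the best guarantee for (1) that holds at every $T$ and does not involve $\mu$?

2. **The role of projection.** Suppose that a ball containing $\theta^*$ is known. Is anything lost by keeping the output inside it?

### 1.1 Contributions

Normalize $\|A_t\|,\|b_t\|,\|\theta^*\|\le1$, let the samples be i.i.d., and put

$$\nu=\sigma^2+1/T,\qquad \tau=\sigma^2+C_0(\log T)/T,$$

where $C_0$ is a large absolute constant.

- **The rate for rank-one samples.** For samples of rank at most $k$, a preconditioned primal-dual method gives error $\mathcal O(\min\{\tau\sqrt d,\sqrt{k\tau}\}/(\beta T))$ whenever this improves on $1/(\beta T)$ (Theorem 1). Theorem 2 matches it, with $\nu$ in place of $\tau$, if $k=1$ or $d\le1/\nu$. In particular, for $d\le 1/\nu$, a guarantee that is uniform in $\mu$ costs a factor $\sqrt d$ over the least-squares rate.

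- **A barrier in high rank.** If $\sigma=0$ and the rank is unrestricted, every estimator has worst-case error $\Omega(T^{-1-2^{-j}}/\beta)$ in dimension $T^j$ (Theorem 2). The constant does not depend on $j$. So the dimension-free rate of Raj et al. cannot be improved, even if every sampled equation holds exactly at $\theta^*$.

- **The price of bounded outputs.** An estimator with $\mathbb E\|\hat\theta\|^2\le R^2$ on every problem has worst-case error $\Omega(\min\{1,\nu d\}/(R^2\beta T))$ (Theorem 3). For rank one, Theorem 1 attains this trade-off up to a logarithm, from constant $R$ until the minimax rate is reached.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Previously known, any rank | $1$ | $\nu$ (two-point argument) |
| Rank one | $\min\{\tau\sqrt d,\sqrt\tau\}$ | $\min\{\nu\sqrt d,\sqrt\nu\}$ |
| Any rank, $d\le1/\nu$ | $\tau\sqrt d$ | $\nu\sqrt d$ |
| Any rank, $d\ge1/\nu$, output in the unit ball | $1$ | $1$ |
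| Unrestricted rank, $\sigma=0$, $d\ge T^j$ | $1$ | $T^{-2^{-j}}$ |
| Unrestricted rank, $\sigma=0$, $d\ge T^{\lceil\log_2\log_2T\rceil}$ | $1$ | $1$ |

Table 1: Bounds on $\beta T$ times the minimax error, up to absolute constants, under Assumption 2.1.

### 1.2 Related Work

Earlier guarantees fall into two groups.

- **Bounds that use conditioning.** Instance-dependent analyses of linear stochastic approximation have a leading term governed by the noise at the solution (Lakshminarayanan and Szepesvári, 2017; Mou et al., 2022; Haque et al., 2024). Their remaining terms or burn-in times depend on a stability or contraction parameter.

- **Bounds that do not.** The saddle-point analyses of Liu et al. (2015) and the projected methods of Raj et al. (2022) need no such parameter. Neither do the penalized and constrained plug-in estimators of Ávila Pires and Szepesvári (2012) and Amortila et al. (2026). These bounds multiply the noise in $A_t$ by a norm bound on $\theta$, so their order in $T$ does not improve as $\sigma\to0$. Tamizholi et al. (2026) bound the residual under multiplicative noise when $A$ is cocoercive, which we do not assume.

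For smooth losses with directly sampled gradients, rates that improve at low noise are classical (Srebro et al., 2010; Bach and Moulines, 2013). Recent lower bounds for linear systems (Dereziński et al., 2026; Shamir, 2026) restrict access to matrix-vector products. Ours let the estimator read every sampled matrix in full. We know of no earlier uniform rate for (1) that improves on $1/T$ at low noise, and of no earlier lower bound that excludes such a rate.

Several ingredients are borrowed. We track second-moment matrices of the iterates, as Bach and Moulines (2013) do, but in the Frobenius norm. Inverse fourth-root preconditioners appear in Shampoo (Gupta et al., 2018). Lemma 3.2 rests on the inequality of Kadison (1952). Hiding rare informative outcomes among frequent uninformative ones is a device from closeness testing (Batu et al., 2013; Diakonikolas and Kane, 2016). The last step in the proof of Theorem 2 is the usual flow bound on effective resistance (Lyons and Peres, 2016).

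## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$, $\gtrsim$, $c$ and $C$ involve only absolute constants. We use freely that $0\preceq X\preceq Y$ implies $\|X\|_F\le\|Y\|_F$.

**Assumptions.** Throughout, $T\ge3$, $1\le k\le d$ and $\sigma\in[0,1]$.

**Assumption 2.1.** The pairs $(A_t,b_t)\in\mathbb R^{d\times d}\times\mathbb R^d$ are i.i.d. with mean $(A,b)$, and:

1. $\|A_t\|\le1$, $\|b_t\|\le1$ and $\operatorname{rank}A_t\le k$;
2. $A$ is invertible and $\|\theta^*\|\le1$;
3. $\mathbb E\|b_t-A_t\theta^*\|^2\le\sigma^2$.

**The minimax risk.** Define

$$\mathcal R=\inf_{\hat\theta}\ \sup\ \mathbb E\|b-A\hat\theta\|^2 .$$

The supremum is over problems that satisfy Assumption 2.1. The infimum is over all estimators, possibly randomized, that use $T$ samples.

If $M\succeq\beta I$, then $\ell(\theta)\le\|b-A\theta\|^2/(2\beta)$, with equality for $M=\beta I$. The minimax error for (1) is therefore $\mathcal R/(2\beta)$, whether or not $M$ is known. We also set

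$$D_\nu=\min\{d,k/\nu\},\qquad D_\tau=\min\{d,k/\tau\}.$$

### 2.1 Estimating Second Moments

**Lemma 2.2.** Let $X_1,\dots,X_n$ be i.i.d. positive semidefinite matrices of norm at most $5$, with mean $X$ and average $\hat X$. If $\tau\le1$ and $n\tau\ge C$, then $X\preceq2\hat X+\tau I$ except with probability at most $4(1+\operatorname{tr}X/\tau)e^{-cn\tau}$.

*Proof.* We use Theorem 7.7.1 of Tropp (2015). Let $Y_i$ be independent centered symmetric matrices with $Y_i\preceq uI$. Let $V\succeq\sum_i\mathbb EY_i^2$ and $v=\|V\|$. The theorem states that, for $s\ge\sqrt v+u/3$,

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iY_i\big)\ge s\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{s^2/2}{v+us/3}\Big).$$

Take $F=(X+\tau I)^{-1/2}$, $Y_i=F(X-X_i)F/n$, $u=1/n$, $s=1/2$ and $v=5/(n\tau)$. Let $V$ be $vFXF$ with its top eigenvalue raised to $v$. Outside the exceptional event, $X-\hat X\preceq(X+\tau I)/2$. □

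## 3 FROM RESIDUALS TO SECOND MOMENTS

The upper bounds rest on two lemmas. The first reduces the error to the sampled residuals.

**Lemma 3.1** (Error decomposition). Let $\theta_t$ depend only on the samples before time $t$. Put $e_t=b_t-A_t\theta_t$ and $\bar\theta=\frac1n\sum_{t=1}^n\theta_t$. Then

$$\mathbb E\|b-A\bar\theta\|^2\le\frac2{n^2}\Big(\mathbb E\Big\|\sum_te_t\Big\|^2+\sum_t\mathbb E\|e_t\|^2\Big).$$

*Proof.* The vector $\sum_te_t-n(b-A\bar\theta)$ is a sum of martingale differences. The $t$-th difference has second moment at most $\mathbb E\|e_t\|^2$. □

The second lemma determines the preconditioner.

**Lemma 3.2** (Fourth-root scaling). Let $B$ be a bounded random matrix and $S=\mathbb EB^\top B$. Let $G\succ0$ satisfy $\mathbb EBB^\top\preceq G^2$. Then, for every symmetric $V$,

$$\big\|G^{-1/2}\,\mathbb E[BVB^\top]\,G^{-1/2}\big\|_F^2\le\operatorname{tr}(SV^2).$$

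*Proof.* The map $\mathcal Cx=B^\top G^{-1}x$ is a contraction into the space of square-integrable random vectors. Put $\Phi(V)=\mathcal C^*V\mathcal C=G^{-1}\mathbb E[BVB^\top]G^{-1}$. Since $\mathcal C\mathcal C^*\preceq I$, we have $\Phi(V)^2\preceq\Phi(V^2)$. The left side of the claim equals

$$\operatorname{tr}\big(G\Phi(V)G\Phi(V)\big)\le\operatorname{tr}\big(G^2\Phi(V)^2\big)\le\operatorname{tr}\big(G^2\Phi(V^2)\big)=\operatorname{tr}(SV^2).\qquad\square$$

**Remark.** Regret analyses control the squared distance to the solution, which is the trace of a second-moment matrix. By Theorem 3, this trace must become large for any method that beats $1/T$ by a polynomial factor when $d\ge1/\nu$. Lemma 3.2 lets us keep the Frobenius norm of that matrix bounded while its trace grows.

## 4 CONVERGENCE RESULTS

We first record the baseline. Its order is that of Theorem 3 of Raj et al. (2022), and we include a proof for completeness.

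**Proposition 4.1.** Under Assumption 2.1, some estimator with $\|\hat\theta\|\le1$ has $\mathbb E\|b-A\hat\theta\|^2\lesssim1/T$.

*Proof.* Start from $\theta_1=y_1=0$. Let $y_{t+1}=y_t+e_t/\sqrt T$, and let $\theta_{t+1}$ be the projection of $\theta_t+A_t^\top y_t/\sqrt T$ onto the unit ball. The cross terms cancel in expectation, so $\mathbb E[\|\theta_t-\theta^*\|^2+\|y_t\|^2]$ grows by at most $(\mathbb E\|y_t\|^2+4)/T$ per step. It therefore stays bounded. Apply Lemma 3.1 with $\sum_te_t=\sqrt T\,y_{T+1}$ and $\|e_t\|\le2$. □

The faster method splits the data into three batches of $n=\lfloor T/3\rfloor$ samples.

> **Algorithm 1** Primal-dual method with fourth-root preconditioning
>
> **Input:** $\tau$ and a parameter $L\ge1$.
>
> 1. On the first batch, let $\theta_0$ minimize $\sum_t\|b_t-A_t\theta\|^2$ over the unit ball. Set $\hat\Sigma=\frac1n\sum_tA_t^\top A_t$ and $P=(I+\hat\Sigma/\tau)^{-1/2}$. For later samples, write $B_t=[\,A_tP,\ b_t-A_t\theta_0\,]\in\mathbb R^{d\times(d+1)}$.
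> 2. On the second batch, set $\hat H=\frac1n\sum_tB_tB_t^\top$, $G=(2\hat H+\tau I)^{1/2}$ and $W=(Ln\sqrt\tau\,G)^{-1/2}$.
> 3. Index the third batch by $t=1,\dots,n$. Start from $w_1=y_1=0$ and iterate
> $$\theta_t=\theta_0+Pw_t,\qquad w_{t+1}=w_t+(WA_tP)^\top y_t,\qquad y_{t+1}=y_t+W(b_t-A_t\theta_t).$$
>
> **Return** $\hat\theta=\bar\theta=\frac1n\sum_{t=1}^n\theta_t$ if $\|\bar\theta\|\le T^2$, and $\hat\theta=0$ otherwise.

The algorithm uses $\sigma$ and the normalization in Assumption 2.1. It does not use $\beta$, $\mu$ or $k$. Unlike GTD, it stores $d\times d$ matrices.

**Theorem 1.** Suppose that Assumption 2.1 holds and $\tau\sqrt{D_\tau}\le1$. Then Algorithm 1 satisfies

$$\mathbb E\|b-A\hat\theta\|^2\lesssim\frac{L\tau\sqrt{D_\tau}}T,\qquad \mathbb E\|\hat\theta\|^2\lesssim1+\frac{\sqrt{D_\tau}}L .$$

Together with Proposition 4.1, this gives $\mathcal R\lesssim\min\{1,\sqrt{k\tau},\tau\sqrt d\}/T$ for all parameter values.

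*Proof.* Write $D=D_\tau$. The hypothesis implies $\tau\le1$ and $1\le k\le D\le T^2$.

*Step 1: the preconditioners.* Let $\Sigma=\mathbb EA_t^\top A_t$. Let $\mathcal E$ be the event that

$$\Sigma\preceq2\hat\Sigma+\tau I,\qquad\frac1n\sum_{\text{first batch}}\|b_t-A_t\theta^*\|^2\le2\tau,\qquad\mathbb EB_tB_t^\top\preceq G^2 .$$

The last expectation is conditional on the first batch. We have $\|B_t\|^2\le5$ and $\|B_t\|_F^2\le k+4$. Lemma 2.2 and the scalar Bernstein inequality give $\mathbb P(\mathcal E^c)\le T^{-6}$ when $C_0$ is large.

Until Step 4, condition on the first two batches and assume $\mathcal E$. Since $\theta_0$ fits the first batch at least as well as $\theta^*$,

$$(\theta^*-\theta_0)^\top\hat\Sigma(\theta^*-\theta_0)\le8\tau.$$

Thus $w^*=P^{-1}(\theta^*-\theta_0)$ satisfies $\|w^*\|^2\le12$. Moreover,

$$P\Sigma P\preceq2\tau I,\qquad \operatorname{tr}(P\Sigma P)\le\min\{2\tau d,k\},\qquad\mathbb E\|b_t-A_t\theta_0\|^2\le2\sigma^2+48\tau .$$

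Hence $S=\mathbb EB_t^\top B_t$ satisfies

$$\|S\|\le52\tau,\qquad\operatorname{tr}S\le52\tau D,\qquad\|S\|_F\le52\tau\sqrt D.\tag{2}$$

Define $\mathcal N(V)=W\,\mathbb E[B_tVB_t^\top]\,W$ on symmetric matrices. Lemma 3.2 and (2) give

$$\|\mathcal N(V)\|_F\le\frac8{Ln}\|V\|_F,\qquad\|\mathcal N(I)\|_F\le\frac{8\sqrt D}{Ln}.\tag{3}$$

The first bound also holds for the adjoint map $\mathcal N^*$. For $\tilde A=WAP$, Jensen's inequality and (3), applied to rank-one $V$, give $\|\tilde A\|^2\le8/n$.

*Step 2: the Frobenius norm stays bounded.* Put $z_t=(w_t-w^*,y_t)$ and $x_t=(-w_t,1)$, so that $e_t=B_tx_t$. Let $Z_t$, $X_t$ and $Y_t$ be the second-moment matrices of $z_t$, $x_t$ and $y_t$. Then

$$\|Y_t\|_F\le\|Z_t\|_F,\qquad\|X_t\|_F\le2\|Z_t\|_F+26.$$

The increment $\Delta_t=z_{t+1}-z_t$ has conditional mean $Jz_t$, where

$$J=\begin{pmatrix}0&\tilde A^\top\\-\tilde A&0\end{pmatrix}.$$

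Therefore

$$Z_{t+1}=Z_t+(JZ_t+Z_tJ^\top)+\mathbb E\Delta_t\Delta_t^\top.\tag{4}$$

Because $J$ is skew-symmetric, the term in parentheses has trace zero and is Frobenius-orthogonal to $Z_t$. The first two terms together thus have Frobenius norm at most $(1+4\|J\|^2)^{1/2}\|Z_t\|_F\le(1+16/n)\|Z_t\|_F$.

The last term is at most twice its block-diagonal part in the semidefinite order. Its two diagonal blocks are a principal submatrix of $\mathcal N^*(Y_t)$ and the matrix $\mathcal N(X_t)$. By (3),

$$\|Z_{t+1}\|_F+1\le(1+C/n)(\|Z_t\|_F+1).$$

Since $\|Z_1\|_F\le12$, the matrices $Z_t,X_t,Y_t$ have Frobenius norm $\mathcal O(1)$ for all $t\le n+1$.

*Step 3: the trace.* By (2), $\mathbb E\|e_t\|^2=\operatorname{tr}(SX_t)\lesssim\tau\sqrt D$. Since $\|W\|^2\le1/(Ln\tau)$, the second bound in (3) gives

$$\mathbb E\|\Delta_t\|^2\le\operatorname{tr}(\mathcal N(I)Y_t)+\|W\|^2\,\mathbb E\|e_t\|^2\lesssim\frac{\sqrt D}{Ln}.$$

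Taking traces in (4), we obtain $\operatorname{tr}Z_t\lesssim1+\sqrt D/L$. As $\|P\|\le1$, the same bound holds for $\mathbb E\|\bar\theta\|^2$.

*Step 4: the error.* We have $\sum_te_t=W^{-1}y_{n+1}$ and $G\preceq(2\hat H)^{1/2}+\sqrt\tau I$. Hence, on $\mathcal E$,

$$\mathbb E\Big\|\sum_te_t\Big\|^2=Ln\sqrt\tau\operatorname{tr}(GY_{n+1})\le Ln\sqrt\tau\Big(\sqrt{2\operatorname{tr}\hat H}\,\|Y_{n+1}\|_F+\sqrt\tau\operatorname{tr}Y_{n+1}\Big).$$

Given the first batch, $\operatorname{tr}\hat H$ has mean $\operatorname{tr}S$. Averaging over the first two batches and applying (2) and Lemma 3.1 gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|b-A\bar\theta\|^2\big]\lesssim L\tau\sqrt D/n.$$

It remains to account for the last line of the algorithm. On $\mathcal E$, Step 3 shows that $\|\bar\theta\|>T^2$ has probability $\mathcal O(T^{-3})$, and the output $0$ has error at most one. Off $\mathcal E$, both the error and $\|\hat\theta\|^2$ are $\mathcal O(T^4)$. These cases contribute $\mathcal O(T^{-2})$, which both bounds absorb. □

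**Remark** (Least squares). If every $A_t$ is positive semidefinite, the factor $\sqrt{D_\tau}$ is unnecessary. For the update $\theta_{t+1}=\theta_t+e_t/2$ with $\theta_1=0$, the error $v_t=\theta_t-\theta^*$ satisfies

$$\mathbb E\|v_{t+1}\|^2\le\mathbb E\|v_t\|^2-\tfrac12\mathbb E\|A_tv_t\|^2+\tfrac12\sigma^2.$$

Summing over $t$ and applying Lemma 3.1 gives the rate $\nu/T$. The next section shows that this rate is impossible for general $A_t$.

## 5 LOWER BOUNDS WITH UNBOUNDED OUTPUTS

**Theorem 2.** There is an absolute constant $c>0$ such that, for every integer $j\ge1$,

$$\mathcal R\ \ge\ c\,\frac\nu T\,\min\big\{1/\nu,\ D_\nu^{1/j}\big\}^{1-2^{-j}}.$$

In particular:

1. For every $k\ge1$, we have $\mathcal R\gtrsim\min\{\nu\sqrt d,\sqrt\nu\}/T$.
2. If $\sigma=0$, $d\ge T^j$ and $k\ge T^{j-1}$, then $\mathcal R\gtrsim T^{-1-2^{-j}}$. For $j=\lceil\log_2\log_2T\rceil$, this gives $\mathcal R=\Theta(1/T)$.

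The hard problems place the coordinates of $\theta$ on a tree. Each internal node has an equation that links it to its children, and the data say little about the coefficients of that equation. To satisfy it, an estimator must give the children much larger total weight than the parent. This amplification repeats at every level, and further equations penalize the weight that arrives at the leaves.

### 5.1 Two Reductions

**Lemma 5.1.** Enlarge the class of problems by allowing singular $A$, provided some solution $\theta^*$ of $A\theta^*=b$ satisfies the other conditions of Assumption 2.1. For any fixed estimator, this changes neither the worst-case error nor the worst-case value of $\mathbb E\|\hat\theta\|^2$.

*Proof.* Independently with probability $\delta$, replace each sample by $(aa^\top,aa^\top\theta^*)$, where $a$ is a uniformly random standard basis vector. The new mean matrix is $(1-\delta)A+(\delta/d)I$, which is invertible for all small $\delta>0$. The other conditions are preserved. With probability $(1-\delta)^T$ no sample is replaced. Let $\delta\to0$ and apply Fatou's lemma. □

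**Lemma 5.2.** $\mathcal R\gtrsim\nu/T$.

*Proof.* By Lemma 5.1 we may use a single coordinate. Take $A_t=1$ and $b_t\in\{\pm\sigma\}$ with mean $\pm\sigma/(4\sqrt T)$. Le Cam's two-point argument gives $\mathcal R\gtrsim\sigma^2/T$.

Next take $A_t$ Bernoulli with mean $1/(4T)$, and $b_t=A_t\theta^*$ with $\theta^*=\pm1$. With probability at least $3/4$ all samples vanish. This gives $\mathcal R\gtrsim1/T^2$. □

### 5.2 The Hard Problems

Let $K_0$ be a large absolute constant. Fix integers $K$ and $j\ge1$ with

$$K_0\le K\le1/\nu,\qquad3K^j\le D_\nu,\qquad j\le\lceil\log_2\log_2K\rceil,\tag{5}$$

and numbers $\varepsilon_1,\dots,\varepsilon_j\in(0,1/8]$. Set

$$\kappa=\frac1{2\sqrt K},\qquad p_0=\frac{\sigma^2}{100},\qquad p=\frac1{100}\sqrt{\frac\nu T},\qquad Q=\Big\lceil\frac1{K\nu}\Big\rceil,\qquad q=\frac1{2Q}.$$

Then $p_0,p\le\nu/100\le p_0+p$ and $q\ge K\nu/4$.

**The tree.** Take the complete $K$-ary tree of depth $j$, with root $o$. From now on, $c$ denotes a non-root node and $i$ its parent. For an internal node $i$ whose children have depth $l$, write $\varepsilon(i)=\varepsilon_l$.

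Assign a column basis vector $a_v$ to each node $v$, and write $\theta_v=a_v^\top\theta$. Assign a row basis vector $f_v$ to each node, and a further row basis vector $g_i$ to each internal node. This uses at most $3K^j\le d$ rows and columns. The remaining entries are zero.

**Hidden variables.** Each non-root node $c$ has a sign $u_c\in\{\pm1\}$ and a type, light or heavy. All of these are independent and uniform. Let $\chi_c$ be the indicator that $c$ is light. Define

$$\theta^*_o=\tfrac12,\qquad\theta^*_c=u_c\kappa\,\theta^*_i .$$

Then $\|\theta^*\|^2\le\frac14\sum_{l\ge0}4^{-l}<1$.

**Outcomes.** Node $c$ has nine outcomes. One is the zero matrix. The other eight are

$$\tfrac12\,h\,(\zeta a_c-\kappa a_i)^\top,\qquad\zeta\in\{\pm1\},\quad h\in\{\pm g_i,\pm f_c\}.$$

Each of the eight has base rate $p_0$, with the following additions.

- If $c$ is heavy, add $p$ to the rate of each of $(\zeta,h)=(u_c,g_i),\ (u_c,-g_i),\ (u_c,f_c)$.
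- If $c$ is light, add $\varepsilon(i)p$ to the rate of $(u_c,g_i)$.

The zero outcome receives the rate that brings the total to $q/K$. This rate is at least $\nu/4-11\nu/100\ge p_0+p$. A *draw at $i$* selects one child of $i$ together with one of its outcomes, with probability equal to the rate divided by $q$.

**Samples.** There are at most $2K^{j-1}\le kQ$ internal nodes. Partition them into $Q$ classes of size at most $k$, allowing empty classes.

With probability $1/2$, the sample is $(A_t,b_t)=(f_oa_o^\top,f_o/2)$. Otherwise choose a class uniformly and make an independent draw at each of its nodes. Then $A_t$ is the sum of the outcomes and $b_t=0$. Each outcome thus occurs in a sample with probability equal to its rate.

Within one sample, the vectors $h$ are orthonormal, as are the vectors $a_c$ and the vectors $a_i$. So $\|A_t\|\le1$ and $\operatorname{rank}A_t\le k$. Outcomes with $\zeta=u_c$ annihilate $\theta^*$. The other four have rate $p_0$, so

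$$\mathbb E\|b_t-A_t\theta^*\|^2=\sum_i4Kp_0\kappa^2(\theta_i^*)^2\le\sigma^2 .$$

The base rates cancel in the mean, as do the two heavy additions in row $g_i$. Consequently,

$$\begin{aligned}4\|b-A\theta\|^2={}&(\theta_o-\tfrac12)^2+p^2\sum_c(1-\chi_c)(u_c\theta_c-\kappa\theta_i)^2\\&+p^2\sum_i\varepsilon(i)^2\Big(\sum_{c\text{ child of }i}\chi_c(u_c\theta_c-\kappa\theta_i)\Big)^2.\end{aligned}\tag{6}$$

This vanishes at $\theta^*$. All these problems therefore belong to the enlarged class of Lemma 5.1.

### 5.3 What the Samples Reveal

Give the learner an independent $\mathrm{Poisson}(4qT)$ number of labeled draws at each internal node. With independent auxiliary randomness, it can assemble $T$ samples from these draws unless some node runs out.

Each class is chosen a $\mathrm{Binomial}(T,q)$ number of times. Comparing supply and demand with $2qT$, Chernoff bounds show that some node runs out with probability at most $4K^{j-1}e^{-qT/3}$. Since $qT\ge K/4$, condition (5) makes this at most $1/16$.

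The event that the assembly succeeds is determined by the learner's data. Since the loss is nonnegative, it suffices to bound the posterior expected loss from below on that event.

Given the hidden variables, the outcome counts are now independent Poisson variables, with means $4T$ times the rates. Define

$$\pi_c=\mathbb E[\chi_c\mid\text{data}],\qquad m_c=\mathbb E[\chi_cu_c\mid\text{data}].$$

The pair $(\pi_c,m_c)$ depends only on the nine counts of $c$, so these pairs are independent across nodes. Also $|m_c|\le\pi_c<1$, because counts that are possible for a light node are possible for a heavy one.

**Lemma 5.3.** $\mathbb Em_c^2\le\mathbb E\big[m_c^2/(1-\pi_c)\big]\le\varepsilon(i)^2$.

*Proof.* The first inequality is immediate. Let $\mathsf L_\pm$ and $\mathsf H_\pm$ be the laws of the nine counts for a light and a heavy node with the given sign. Let $\mathsf P$ be the law when no additions are made to the eight base rates. Bayes' rule and symmetry in the sign give

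$$\mathbb E\frac{m_c^2}{1-\pi_c}=\sum\frac{(\mathsf L_+-\mathsf L_-)^2}{4(\mathsf H_++\mathsf H_-)}\le\sum\frac{(\mathsf L_+-\mathsf P)^2}{\mathsf H_+},\tag{7}$$

where the sums run over count vectors.

Let $\lambda$ be the mean vector of $\mathsf H_+$. Discard the coordinates where $\lambda$ is zero, since the counts there also vanish under $\mathsf L_+$ and $\mathsf P$. Put $\langle x,y\rangle=\sum_sx_sy_s/\lambda_s$, with associated norm $|\cdot|$.

Let $F_x$ be the likelihood ratio of the Poisson law with mean $\lambda+x$ with respect to $\mathsf H_+$. Direct summation gives $\mathbb E_{\mathsf H_+}[F_xF_y]=e^{\langle x,y\rangle}$. Hence the derivative of $F_z$ in a direction $v$ has squared $L^2(\mathsf H_+)$ norm $e^{|z|^2}(|v|^2+\langle z,v\rangle^2)$.

Let $x$ and $y$ correspond to $\mathsf L_+$ and $\mathsf P$, and put $\eta=4Tp^2/(p_0+p)\le1/25$. In each of $x$ and $y$, three nonzero outcomes contribute at most $\eta$ each to the squared norm, and the zero outcome contributes at most $9\eta$. Thus $|x|,|y|\le1$. Similarly, $|x-y|^2\le2\varepsilon(i)^2\eta$.

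Integrating along the segment from $x$ to $y$ bounds the right side of (7) by $2e|x-y|^2\le\varepsilon(i)^2$. □

Call an internal node $i$ *good* if

$$\sum_{c\text{ child of }i}(\pi_c-|m_c|)\ge K/4.$$

The summands are independent and lie in $[0,1]$. Their means are at least $1/2-\varepsilon(i)\ge3/8$. By Chebyshev's inequality,

$$\mathbb P(i\text{ is not good})\le16/K.\tag{8}$$

**Lemma 5.4** (Amplification). For any data-dependent $\theta$, define

$$s_c=(|\theta_c|-\kappa|\theta_i|)_+,\qquad r_i=\Big|\sum_{c\text{ child of }i}(m_c\theta_c-\kappa\pi_c\theta_i)\Big|,$$

$$\mathcal Q=\sum_c(1-\pi_c)s_c^2+\sum_i\varepsilon(i)^2r_i^2 .$$

Then

$$4\,\mathbb E\big[\|b-A\theta\|^2\mid\text{data}\big]\ge(\theta_o-\tfrac12)^2+p^2\mathcal Q.\tag{9}$$

Moreover, every good node $i$ satisfies

$$|\theta_i|\le\frac8{\sqrt K}\Big(r_i+\sum_{c\text{ child of }i}|m_c|s_c\Big).\tag{10}$$

*Proof.* For (9), use $|u_c\theta_c-\kappa\theta_i|\ge s_c$ in the first sum of (6) and Jensen's inequality in the second.

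For (10), the bound $|\theta_c|\le s_c+\kappa|\theta_i|$ gives

$$r_i\ge\kappa|\theta_i|\sum_c(\pi_c-|m_c|)-\sum_c|m_c|s_c ,$$

with both sums over the children of $i$. Now use goodness and $\kappa K/4=\sqrt K/8$. □

### 5.4 Proof of Theorem 2

Take $K=\lfloor\min\{1/\nu,(D_\nu/3)^{1/j}\}\rfloor$. If $K<K_0$, the theorem follows from Lemma 5.2. Otherwise it suffices to prove $\mathcal R\gtrsim\nu K^{1-2^{-j}}/T$.

If $j>\lceil\log_2\log_2K\rceil$, reduce $j$ to that value and keep $K$. This costs at most a factor two, since then $K^{1-2^{-j}}\ge K/2$. We may therefore assume (5).

*Choice of the signal strengths.* Define

$$\Lambda_j=1,\qquad\Lambda_{l-1}=(\Lambda_lK/2^l)^{1/2},\qquad\varepsilon_l^2=\frac{\Lambda_l}{64\Lambda_{l-1}}.$$

Since $2^j\le K$, backward induction gives $\Lambda_l\le\Lambda_{l-1}\le K/2^l$. Hence $\varepsilon_l\le1/8$, as required. Also,

$$\Lambda_0=\prod_{l=1}^j(K/2^l)^{2^{-l}}\ge\tfrac14K^{1-2^{-j}}.$$

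*Unrolling the tree.* Put $\omega_o=1$ and $\omega_c=8|m_c|\omega_i/\sqrt K$. Let $\mathcal S$ consist of the leaves and the non-root internal nodes that are not good.

Suppose that the root is good, and apply (10) to it. Whenever a term $s_c$ with $c\notin\mathcal S$ appears, bound it by $|\theta_c|$ and apply (10) again. This yields

$$|\theta_o|\le\frac8{\sqrt K}\sum_i\omega_ir_i+\sum_{c\in\mathcal S}\omega_cs_c .$$

By the Cauchy–Schwarz inequality,

$$\theta_o^2\le\mathcal Q\,\mathcal W,\qquad\text{where}\quad\mathcal W=\sum_i\frac{64\,\omega_i^2}{K\varepsilon(i)^2}+\sum_{c\in\mathcal S}\frac{\omega_c^2}{1-\pi_c}.\tag{11}$$

*Bounding $\mathcal W$.* By independence along each path and Lemma 5.3, for $l\ge1$,

$$\sum_{c\text{ of depth }l}\mathbb E\omega_c^2\le\sum_{c\text{ of depth }l}\mathbb E\frac{\omega_c^2}{1-\pi_c}\le\prod_{l'=1}^l64\varepsilon_{l'}^2=\frac{\Lambda_l}{\Lambda_0}.$$

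Whether $c$ is good depends only on the counts of its children, so it is independent of $(\omega_c,\pi_c)$. Using (8),

$$\mathbb E\mathcal W\le\sum_{l=1}^j\frac{\Lambda_{l-1}}{\Lambda_0}\Big(\frac{64}{K\varepsilon_l^2}+\frac{16}K\Big)+\frac1{\Lambda_0}\le\frac{8192}{\Lambda_0}\sum_{l=1}^j\frac{\Lambda_{l-1}^2}{K\Lambda_l}+\frac1{\Lambda_0}\le\frac{8193}{\Lambda_0}.$$

The last step uses $\Lambda_{l-1}^2/(K\Lambda_l)=2^{-l}$.

*Conclusion.* With probability at least $1/2$, the assembly succeeds, the root is good, and $\mathcal W\le4\cdot8193/\Lambda_0$. On this event, consider any output $\theta$.

If $|\theta_o|\le1/4$, the right side of (9) is at least $1/16\ge p^2\Lambda_0$. Otherwise (11) gives $\mathcal Q\gtrsim\Lambda_0$. In both cases the posterior expected loss is $\gtrsim p^2\Lambda_0\gtrsim\nu K^{1-2^{-j}}/T$. □

## 6 LOWER BOUNDS WITH BOUNDED OUTPUTS

**Theorem 3.** Let $R\ge1$. Suppose that an estimator satisfies $\mathbb E\|\hat\theta\|^2\le R^2$ on every problem obeying Assumption 2.1 with $k=1$. Then, on some such problem,

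$$\mathbb E\|b-A\hat\theta\|^2\gtrsim\frac{\min\{1,\nu d\}}{R^2\,T}.$$

*Proof.* Take $j=1$ and $K=\lfloor\min\{d,1/\nu\}/3\rfloor$. If $K<K_0$, apply Lemma 5.2. Otherwise (5) holds, and we use the construction of Section 5.2 with $\varepsilon_1=1/(512R)$.

By Lemma 5.1, the bound on $\mathbb E\|\hat\theta\|^2$ extends to these problems. Markov's inequality, Lemma 5.3 and (8) show that the following hold together with probability at least $1/2$: the assembly succeeds, the root is good, $\|\hat\theta\|\le4R$, and $\sum_cm_c^2\le4K\varepsilon_1^2$.

On this event, Lemma 5.4 with $\theta=\hat\theta$ applies, and

$$\frac8{\sqrt K}\sum_c|m_c|s_c\le64\varepsilon_1R=\frac18 .$$

By (10), either $|\hat\theta_o|\le1/4$ or $r_o\ge\sqrt K/64$. In both cases, (9) gives posterior expected loss $\gtrsim p^2\varepsilon_1^2K\gtrsim\nu K/(R^2T)$. □

**Remark.** Let $k=1$, and let $R$ exceed a suitable absolute constant. Among estimators with $\mathbb E\|\hat\theta\|^2\le R^2$, Theorems 2 and 3 give the lower bound

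$$\frac\nu T\Big(\sqrt{D_\nu}+\frac{D_\nu}{R^2}\Big).$$

Theorem 1 with $L=\max\{1,C\sqrt{D_\tau}/R^2\}$ gives the same expression with $\tau$ in place of $\nu$. If its hypothesis fails, then $\tau>1$ and Proposition 4.1 suffices. For $\sigma=0$ and $d\ge T$, the optimal error is thus $T^{-3/2}+1/(R^2T)$, up to a logarithmic factor.

## 7 IMPLICATIONS FOR GRADIENT TD LEARNING

In off-policy evaluation, a transition supplies features $\phi_t,\phi_t'$, a reward $r_t$ and an importance ratio $\rho_t$. With discount factor $\gamma\in(0,1)$, the samples are

$$A_t=\rho_t\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad b_t=\rho_tr_t\phi_t .$$

They have rank at most one. The vector $b_t-A_t\theta^*$ is $\rho_t\phi_t$ times the TD error at the solution. So, after rescaling, Theorem 1 applies with $k=1$ to bounded i.i.d. transitions, and small TD errors give a small $\sigma$.

Conversely, our rank-one hard problems are policy evaluation problems. Each sample has the form $(xz^\top,\,\alpha x)$ with $\|x\|,\|z\|\le1$ and $\alpha\in[0,1]$, and there are finitely many such samples. For each one, create a state with feature $\gamma x/2$ and reward $\gamma\alpha/2$. Let it move deterministically to an absorbing state with feature $(x-z)/2$.

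Sampling the starting states with the corresponding probabilities reproduces $(A_t,b_t)$ up to the factor $\gamma^2/4$. Observing the features gives nothing beyond the labeled outcomes revealed in Section 5.3. The sampling distribution is not stationary, as is allowed when transitions are drawn from a batch.

**Interpretation.** The original GTD objective has $M=I$. For that objective and fixed $\gamma$, the minimax rate is $\min\{\nu\sqrt d,\sqrt\nu\}/T$, up to a logarithm. When $d\ge T$ and all sampled TD errors vanish at $\theta^*$, this is about $T^{-3/2}$. Any method that projects onto a fixed ball then remains at $1/T$, however its step sizes are tuned.

For the mean squared projected Bellman error, $M=\mathbb E\phi_t\phi_t^\top$. Our upper bounds hold with the factor $1/\beta$. Our lower bounds hold without it, because $M\preceq I$ in the hard problems. We do not determine the dependence on $\beta$ when $M$ is tied to the features in this way.

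## 8 CONCLUSIONS

In the generic i.i.d. model, the dimension-free rate $1/(\beta T)$ of Raj et al. (2022) is optimal even with no noise at the solution. For rank-one samples it can be improved polynomially, and we have determined the extent of the improvement up to a logarithm. When $d\ge1/\nu$, a polynomial improvement requires outputs far outside the ball that is known to contain the solution.

Two gaps remain. Our rank-one bounds differ by up to $\log T$ when $\sigma^2<(\log T)/T$. For higher rank and $d\gg1/\nu$, the bounds need not match. In particular, for $j\ge2$ we do not know whether $T^{-1-2^{-j}}$ is attainable in dimension $T^j$ with $\sigma=0$. It is also open whether Theorem 1 extends to Markov noise, or can be achieved with linear memory.
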